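# The Complexity of Deciding Whether a Committed Minority Controls a Network of Coevolving Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ individuals whose actions and opinions coevolve on a two-layer network, and ask whether a given committed minority steers them from one consensus to the opposite one. Raineri, Ye, and Zino solved this problem in $O(n^3)$ arithmetic operations. We show that its arithmetic exponent is exactly the matrix multiplication exponent $\omega<2.372$. Specifically, $O(n^{\omega+\varepsilon})$ operations suffice for every $\varepsilon>0$, and every algebraic computation tree needs $\Omega(n^\omega)$ operations in the worst case, even with homogeneous parameters and one committed individual. We then account for the length of the numbers involved. When the data of each individual are fractions with a common $L$-bit denominator, a zero-error randomized algorithm computes the final equilibrium exactly, ties included, in $\tilde O(n^{2.5275}L^2)$ expected bit operations. Finally, each iteration of the known Markov chain search for a minimal control set can be run in $O(n^2)$ arithmetic operations.

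## I. Introduction

Whether a few committed individuals can overturn an established norm is a basic question in the control of social systems. The answer depends both on what people see others do and on the opinions they exchange. The coevolutionary model of [1], [2] captures the two mechanisms by coupling a coordination game with opinion dynamics.

Committed minorities were introduced into this model in [3] and studied in general by Raineri, Ye, and Zino [4]. Their central result [4, Theorem 3] solves the *effectiveness guarantees problem*: in $O(n^3)$ arithmetic operations, it decides whether given control sets reverse the consensus and finds the limiting equilibrium. This test underlies their proof of membership in NP and their search for minimal control sets, which adapts a Markov chain of [5]. The same iteration was later used for control by broadcasting [6]. We know of no faster test, and of no lower bound beyond the size of the input.

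In this paper, we determine the exponent of the problem. We also address a cost that an operation count hides. The test compares equilibrium quantities with thresholds, and one tie can decide the outcome for the whole population. For $L$-bit data, the inverse matrix used by the test has order $n^2$ entries, each with up to order $nL$ bits. Even writing it down can therefore take cubic time.

Our contribution has three parts.

1. We solve the problem in $O(n^{\omega+\varepsilon})$ arithmetic operations, and in $O(n^2)$ operations after changing the control of one individual. This part is elementary.
2. We prove an unconditional $\Omega(n^\omega)$ lower bound for algebraic computation trees. In this model, deciding the single bit "does the minority succeed?" has the same exponent as multiplying matrices.
3. For rational data with a common $L$-bit denominator per individual, we give an exact randomized algorithm with expected bit complexity $\tilde O(n^{2.5275}L^2)$.

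The numerical exponents use the bounds of [7]. With the recent preprints [8], [9], our upper bounds become $O(n^{9/4+\varepsilon})$ arithmetic operations and $\tilde O(n^{5/2+\varepsilon}L^2)$ bit operations.

Several tools are borrowed. Lower bounds for computation trees in terms of matrix multiplication were developed by Bürgisser, Karpinski, and Lickteig [10], and we use standard arguments of Strassen, Baur–Strassen, and Bini [11]. The compact representation of an inverse is Storjohann's outer product formula [12], which we derive from the Smith form algorithm of [13]. Sampling nodes at several scales to intercept long walks follows Zwick [14]. For entrywise approximation of diagonally dominant inverses, see [15]. Recomputing a slack only after a fixed fraction of it is used is familiar from threshold monitoring [16]. The new steps are the extraction of a matrix product from many threshold tests taken together, and a hierarchy of precisions that follows a cascade exactly through exponentially small slacks.

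Section II presents the model and Section III reduces it to a cascade. Sections IV and V treat arithmetic and bit complexity. Section VI concerns minimal control sets, and Section VII concludes. The longer proofs are in the Appendix.

## II. Model and Problem Statement

*Notation.* The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$. Vector inequalities are entrywise, $\|\cdot\|$ is the maximum absolute row sum, and $\log$ has base 2. The symbol $\tilde O$ hides factors polylogarithmic in $n$ and $L$. The exponent of multiplying an $n\times n^\rho$ matrix by an $n^\rho\times n$ matrix in characteristic zero is $\omega(1,\rho,1)$, and $\omega=\omega(1,1,1)$.

### A. Coevolutionary model

Each individual $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i\in\{-1,+1\}$, an opinion $y_i\in[-1,1]$, and parameters $\lambda_i,\beta_i\in(0,1]$. Actions are observed with weights $A=(a_{ij})$ and opinions are exchanged with weights $W=(w_{ij})$. Let
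$$\delta_i(x,y)=2\beta_i(1-\lambda_i)(Wy)_i+(1-\beta_i)(Ax)_i .$$
At time $t$, each individual in a set $\mathcal R(t)$ performs the best response
$$x_i(t+1)=\begin{cases}\operatorname{sign}\delta_i(x(t),y(t))&\text{if }\delta_i(x(t),y(t))\ne0,\\ x_i(t)&\text{otherwise,}\end{cases}\tag{1}$$
$$y_i(t+1)=(1-\lambda_i)(Wy(t))_i+\lambda_ix_i(t+1).\tag{2}$$
The others keep their state.

**Assumption 1** (Revision sequence). For some finite $T$, every individual revises at least once in any $T$ consecutive steps.

### B. Controlled dynamics and problem statement

**Assumption 2** (Controlled dynamics). The matrices $A$ and $W$ are stochastic and irreducible. Actions in $\mathcal C^X\subseteq\mathcal V$ and opinions in $\mathcal C^Y\subseteq\mathcal V$ are held at $+1$. All other variables start at $-1$ and follow (1)–(2).

In particular, a controlled action enters (2) with value $+1$, as in the equilibrium equations [4, Eq. (9)]. Let $\phi(\mathcal C^X,\mathcal C^Y)$ be the probability, over the revision sequence, that $x(t)=\mathbf 1$ for all large $t$.

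**Problem 1** (Effectiveness guarantees). Given the network, the parameters, and the control sets, compute $\phi(\mathcal C^X,\mathcal C^Y)$.

## III. Main Properties of the Controlled Dynamics

Put $u=(x+\mathbf 1)/2$, $v=(y+\mathbf 1)/2$, and
$$p_i=\beta_i(1-\lambda_i),\qquad q_i=\frac{1-\beta_i}{2},\qquad \theta_i=\frac{p_i+q_i}{2},\qquad g_i=p_i(Wv)_i+q_i(Au)_i .$$
Then $\delta_i=4(g_i-\theta_i)$.

Give each individual three nodes $i^g,i^v,i^u$, and let $N=3n$. Define a nonnegative $N\times N$ matrix $P$ by
$$P_{i^gj^v}=p_iw_{ij},\qquad P_{i^gj^u}=q_ia_{ij},$$
and, for $i\notin\mathcal C^Y$,
$$P_{i^vj^v}=(1-\lambda_i)w_{ij},\qquad P_{i^vi^u}=\lambda_i .$$
All other entries vanish.

Let $\lambda_*=\min\{1/2,\lambda_1,\dots,\lambda_n\}$. The matrix $P$ is substochastic, its $g$-rows sum to at most $1-\lambda_*$, and its $u$-rows vanish. Hence $\|P^2\|\le1-\lambda_*$, and
$$M:=(I-P)^{-1}=\sum_{k\ge0}P^k\ge0,\qquad \|M\|\le2/\lambda_* .\tag{3}$$

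Suppose the set of individuals playing $+1$ is frozen at $\mathcal S$. The stationary equations for $(g,v,u)$ then have the unique solution
$$(g(\mathcal S),v(\mathcal S),\mathbf 1_{\mathcal S})=M\mathbf 1_{\mathcal T(\mathcal S)},\qquad \mathcal T(\mathcal S)=\{j^u:j\in\mathcal S\}\cup\{j^v:j\in\mathcal C^Y\}.\tag{4}$$
Call $i\notin\mathcal S$ *ready* at $\mathcal S$ if $g_i(\mathcal S)>\theta_i$. Call $\mathcal S$ *closed* if nobody is ready. The following restates the characterization in [4]. Appendix A gives a short proof.

**Proposition 1.** Under Assumptions 1–2, there is a smallest closed set $\mathcal S^*\supseteq\mathcal C^X$. For every revision sequence, $u(t)=\mathbf 1_{\mathcal S^*}$ for all large $t$, and $v(t)\to v(\mathcal S^*)$. Starting from $\mathcal C^X$ and inserting ready individuals in any order ends at $\mathcal S^*$. In particular, $\phi=1$ if $\mathcal S^*=\mathcal V$, and $\phi=0$ otherwise.

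**Remark 1.** The matrix $M$ depends on $\mathcal C^Y$. The pseudo-code in the arXiv version of [4] uses an inverse that does not. When $\mathcal C^X=\emptyset$, its first iteration assigns $-1$ to every uncontrolled opinion. This violates [4, Eq. (9)] if one such individual has $\lambda_i<1$ and listens to a controlled opinion. We follow the equation.

## IV. Effectiveness Guarantees Problem

Both the inversion and the main loop of [4] have cubic cost. The loop becomes quadratic once we note that inserting $j$ adds one column of $M$ to (4).

> **Algorithm 1: Equilibrium computation**
> 1. Compute $M$. Set $\mathcal S\gets\mathcal C^X$ and $z\gets M\mathbf 1_{\mathcal T(\mathcal S)}$.
> 2. While some $j\notin\mathcal S$ has $z_{j^g}>\theta_j$, insert $j$ into $\mathcal S$ and add column $j^u$ of $M$ to $z$.
> 3. Return $\mathcal S$ and $z$.

**Theorem 1.** Under Assumptions 1–2, for every $\varepsilon>0$, Algorithm 1 solves Problem 1 and finds the limiting equilibrium in $O(n^{\omega+\varepsilon})$ arithmetic operations and comparisons. Given $M$, it takes $O(n^2)$.

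*Proof.* Correctness follows from (4) and Proposition 1. Every principal submatrix of $I-P$ is invertible, since its Neumann series is dominated by (3). Strassen's block inversion [17] therefore needs no pivoting and costs $O(n^{\omega+\varepsilon})$. The initial vector costs $O(n^2)$, and each of the at most $n$ insertions costs $O(n)$. ∎

We next show that this exponent is optimal. An *algebraic computation tree* is a finite tree with two kinds of internal nodes. A computation node applies $+,-,\times$, or $\div$ to two operands, which are inputs, real constants, or earlier results. A test node branches on whether an operand is negative, zero, or positive. Leaves carry the answer, and no admissible input may cause a division by zero. The depth is the worst-case number of operations. This model includes Algorithm 1 and the algorithm of [4].

**Theorem 2.** Every algebraic computation tree that solves Problem 1 for all real instances with $n$ individuals has depth $\Omega(n^\omega)$. This holds even if $\lambda_i=\beta_i=1/2$ for all $i$ and $\mathcal C^X=\mathcal C^Y$ consists of one fixed individual.

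The proof, in Appendix B, builds a network in which success requires order $n$ inequalities. Each one alone can be checked in $O(n^2)$ operations. We show that certifying all of them yields an approximate algorithm for matrix multiplication.

## V. Exact Solution in Subcubic Bit Complexity

We now count bit operations on a random-access machine.

**Assumption 3** (Rational data). For each $i$, the numbers $\lambda_i,\beta_i$ and the $i$th rows of $A$ and $W$ are given as fractions with a common denominator $Q_i\le2^L$, where $L\ge\log (2n)$.

This covers, for example, normalized integer contact counts with rational parameters.

Fix $\rho\in(1/2,1)$ such that
$$\omega(1,\rho,1)<1+2\rho .\tag{5}$$
The bound $\omega(1,0.5275,1)\le2.054999$ of [7] allows $\rho=0.5275$. The identity $\omega(1,1/2,1)=2$ of [9] allows every $\rho\in(1/2,1)$. Let $h$ be the largest power of two not exceeding $N^{1-\rho}$, and write $\Gamma=N^{2+\rho}L^2$ for the target cost.

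Let $D$ be diagonal, with entry $4Q_i^3$ at the three nodes of $i$. Then $G=D(I-P)$ is an integer matrix and $M=G^{-1}D$. After multiplying $L$ by a constant, we may assume that $L$ is an integer and that $N$, $\|D\|$, and $2/\lambda_*$ are at most $2^L$. Every nonzero entry of $P$ is then at least $2^{-L}$, and $|\det G|\le2^{N(L+1)}$. Put $B=(N+1)(L+1)$.

From here on, $t$ counts insertions: $\mathcal S_0=\mathcal C^X$ and $\mathcal S_t=\mathcal S_{t-1}\cup\{j_t\}$. The *slack* of $i$ is the nonincreasing sequence
$$s_i(t)=\theta_i+2^{-B}-g_i(\mathcal S_t).$$
The denominator of $\theta_i-g_i(\mathcal S_t)$ is at most $2^{B-1}$. Therefore
$$2^{-B}\le|s_i(t)|,\qquad s_i(t)\le1,\qquad g_i(\mathcal S_t)>\theta_i\iff s_i(t)<0 .\tag{6}$$

Two lemmas, proved in Appendices D and E, give access to the slacks.

**Lemma 1** (Exact values). After zero-error preprocessing of expected cost $\tilde O(\Gamma)$, and with cost $\tilde O(B)$ per insertion, any entry of $M$ or of the current vector $M\mathbf 1_{\mathcal T(\mathcal S_t)}$ can be computed exactly at cost $\tilde O(B)$. The same holds if some rows of $P$ are replaced by zero.

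**Lemma 2** (Estimates). There is a randomized data structure, with total expected preprocessing and update cost $\tilde O(\Gamma)$, that provides the following with probability at least $1/2$, simultaneously for all insertion orders.

- (i) It stores floating-point numbers $\tilde M_{kl}$, with mantissas of constant length, such that $M_{kl}/4\le\tilde M_{kl}\le M_{kl}$ for all $k,l$.
- (ii) At time $t$, given $i$, $t'<t$, and a positive integer $b=O(B)$, it returns an estimate $\tilde d$ of
$$d=s_i(t')-s_i(t)=\sum_{t'<r\le t}M_{i^gj_r^u}$$
at cost $\tilde O(bNL/h)$. If every summand is at most $2^{-h(b+1)}$, then $(1-2^{-b})d\le\tilde d\le d$.

Calling Lemma 1 for every individual after every insertion would still have cubic cost. Estimates alone cannot resolve ties. We combine the two by storing, for each individual, several past slacks at increasing precisions. A higher precision is consulted only when cancellation makes the lower one unreliable, and this happens only after a large drop of the slack.

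Let $b_\ell=12\cdot2^\ell$ for $0\le\ell\le\Lambda$, where $\Lambda$ is the first index with $b_\Lambda\ge B$. Let $[\cdot]_\ell$ denote rounding to an $O(b_\ell)$-bit mantissa, with relative error at most $2^{-b_\ell-2}$.

> **Algorithm 2: Monitor of individual $i$**
>
> The state consists of pairs $(t_\ell,\sigma_\ell)$, $0\le\ell\le\Lambda$, and an accumulator $a$. At $t=0$, set $a\gets0$ and call Exact.
>
> **After insertion $t$.** Add $\tilde M_{i^gj_t^u}$ to $a$, rounding down to an $O(\log N)$-bit mantissa.
> - If $a>2\sigma_0$, report $i$ and stop.
> - Otherwise, if $a>\sigma_0/10$, call Refine$(0)$ and set $a\gets0$.
>
> **Exact.** Compute $s_i(t)$ by Lemma 1. If it is negative, report $i$ and stop. Otherwise set $(t_\ell,\sigma_\ell)\gets(t,[s_i(t)]_\ell)$ for all $\ell$.
>
> **Refine$(\ell)$.**
> 1. If $\ell=\Lambda$ or $\sigma_{\ell+1}>2^{-3hb_\ell}$, call Exact and return.
> 2. Obtain $\tilde d$ from Lemma 2(ii), with $t'=t_{\ell+1}$ and $b=2b_\ell$.
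> 3. If $\sigma_{\ell+1}-\tilde d\ge2^{4-b_\ell}\sigma_{\ell+1}$, set $(t_\ell,\sigma_\ell)\gets(t,[\sigma_{\ell+1}-\tilde d]_\ell)$.
> 4. Otherwise call Refine$(\ell+1)$, and then set $(t_\ell,\sigma_\ell)\gets(t,[\sigma_{\ell+1}]_\ell)$.

We run one monitor for each $i\notin\mathcal C^X$. Reported individuals are queued and inserted one at a time until the queue is empty. Appendix F analyzes this procedure and adds an exact check of its output, which gives the following.

**Theorem 3.** Let Assumptions 1–3 hold and let $\rho\in(1/2,1)$ satisfy (5). There is a randomized algorithm that always solves Problem 1 correctly, returns the exact limiting equilibrium, and uses $\tilde O(n^{2+\rho}L^2)$ bit operations in expectation. In particular, $\tilde O(n^{2.5275}L^2)$ suffice.

The theorem requires no margin between $\delta_i$ and zero, no symmetry, and no lower bound on $\lambda_i$ beyond that implied by the encoding.

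## VI. Minimal Control Set Identification

Each iteration of the Markov chain in [4, Algorithm 2] proposes to add or remove one controlled individual. Each proposed removal requires solving Problem 1. By Remark 1, the inverse changes when an opinion is released, but it can be updated cheaply.

**Corollary 1.** Under Assumptions 1–2, $K$ iterations of this chain can be simulated in $O(n^{\omega+\varepsilon}+Kn^2)$ arithmetic operations, for any constraints on which actions and opinions are controllable.

*Proof.* Changing the control of $i$ changes at most row $i^v$ of $P$. The old and new matrices $I-P$ are both invertible, so the Sherman–Morrison formula gives the new $M$ in $O(n^2)$ operations. Theorem 1 then gives $\phi$ in $O(n^2)$ operations. If the proposal is rejected, we keep the old $M$. ∎

The chain itself is unchanged, so the guarantee of [4, Theorem 4] on its invariant distribution still applies.

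## VII. Conclusion

In the algebraic computation tree model, the effectiveness guarantees problem has exponent exactly $\omega$. Under Assumption 3, it can also be solved exactly in an expected number of bit operations that is subcubic in $n$. These results are asymptotic and concern worst-case, possibly dense, networks. It remains open whether the bit exponent can be lowered to $\omega$, and how much can be gained on sparse networks.

## Appendix

### A. Proof of Proposition 1

Suppose the trajectory is nondecreasing up to time $t$. An uncontrolled action equal to $+1$ was adopted when $g_i>\theta_i$. This inequality still holds, so the action is kept. A revised $v_i$ is either revised for the first time, from the value $0$, or is the same nondecreasing function as at its previous revision, evaluated at arguments that are no smaller. By induction, the trajectory is nondecreasing.

Thus $u(t)$ eventually equals some $\mathbf 1_{\mathcal S^*}$, and $v(t)$ converges. Everyone revises infinitely often, so the limit solves the stationary equations and equals $v(\mathcal S^*)$. An individual ready at $\mathcal S^*$ would eventually switch. Hence $\mathcal S^*$ is closed.

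Let $\mathcal S\supseteq\mathcal C^X$ be closed. The bound $(u(t),v(t))\le(\mathbf 1_{\mathcal S},v(\mathcal S))$ holds initially. It is preserved by (1), because it gives $g_i\le g_i(\mathcal S)\le\theta_i$ for $i\notin\mathcal S$. It is then preserved by (2). Hence $\mathcal S^*\subseteq\mathcal S$.

Finally, since $M\ge0$ and $\mathcal S^*$ is closed, an individual ready at a subset of $\mathcal S^*$ belongs to $\mathcal S^*$. Any insertion process therefore stays inside $\mathcal S^*$. It ends at a closed set, which must be $\mathcal S^*$. ∎

### B. Proof of Theorem 2

We first record a standard fact. The *rank* of a trilinear form is the least number of products of three linear forms, one in each block of variables, that sum to it.

**Lemma 3.** Consider polynomials over a field in three blocks of variables, modulo terms of degree at least four. If $f$ is computed with $r$ multiplications and any number of affine operations, then its trilinear part has rank at most $6r$.

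*Proof.* For $I\subseteq\{1,2,3\}$, let $f_I$ be the part of $f$ that has degree one in each block of $I$ and degree zero in the others. We have
$$(ab)_{23}=a_\emptyset b_{23}+b_\emptyset a_{23}+a_2b_3+b_2a_3 .$$
By induction, all $23$-parts in the computation lie in the span of $2r$ fixed products of two linear forms. The same holds for the $12$-parts and the $13$-parts.

Next, $(ab)_{123}$ equals $a_\emptyset b_{123}+b_\emptyset a_{123}$ plus terms such as $a_1b_{23}$. By induction, every trilinear part is a sum of the $6r$ fixed products, each multiplied by a linear form in the remaining block. ∎

**Step 1: the network.** Let $n\ge9$ and $m=\lfloor(n-1)/4\rfloor$. With $\lambda_i=\beta_i=1/2$, an individual is ready exactly when $(Wv)_i+(Au)_i>1$. Stationary uncontrolled opinions satisfy $v_i=\frac12(Wv)_i+\frac12u_i$.

Let $\xi=(R_1,R_2,R_3)$ be positive $m\times m$ matrices with row sums below one, and let $c\in(0,1)^m$. The population has a jointly controlled leader, whose rows in both layers are uniform. It also has four groups of $m$ individuals:

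| Individual | Row of $W$ (remaining weight on the leader) | Row of $A$ |
|---|---|---|
| tester $i$ | row $i$ of $R_1$, on the outer relays | $c_i$ on sender $i-1$; $1-c_i$ on outer relay 1 |
| outer relay $i$ | row $i$ of $R_2$, on the inner relays | 1 on tester $m$ |
| inner relay $i$ | row $i$ of $R_3$, on the senders | 1 on tester $m$ |
| sender $i$ | leader only | 1 on tester $i$ |

Here sender 0 means the leader. Any remaining individuals put all their weight on the leader in both layers. They are ready at once and affect no uncontrolled individual. Both layers are irreducible, since every individual has a path to the leader and the leader has an edge to everyone.

Since $0<(Wv)_i\le1$, a sender or relay is ready exactly when the tester it observes has switched. A tester cannot be ready before someone it observes has switched. The order is therefore forced: tester 1, sender 1, tester 2, and so on. If tester $m$ switches, everyone follows.

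Let $J_{ji}=1$ for $j\ge i$ and $J_{ji}=0$ otherwise, and let $J_i$ be column $i$ of $J$. When tester $i$ is next in this order, the stationary vector $\mathbf 1-v$ equals

- $\frac12J_i$ on the senders,
- $\frac12\mathbf 1+\frac14R_3J_i$ on the inner relays,
- $\frac12\mathbf 1+\frac14R_2\mathbf 1+\frac18R_2R_3J_i$ on the outer relays.

Hence $\phi=1$ if and only if, for all $i$,
$$c_i>\kappa_i(\xi):=\tfrac12(R_1\mathbf 1)_i+\tfrac14(R_1R_2\mathbf 1)_i+\tfrac18(R_1R_2R_3J)_{ii}.\tag{7}$$
Note that $0<\kappa_i<1$. We use the coordinates $(\xi,\tau)$, where $\tau=c-\kappa(\xi)$.

**Step 2: one path depends on all the inequalities.** Take a correct tree of depth $\Delta$, and delete the nodes that no instance of this family reaches. Each remaining operand or result is a rational function of $(\xi,\tau)$. For each such function $f\not\equiv0$, write
$$f(\xi,\epsilon\tau)=\epsilon^{k_f}\tilde f(\epsilon,\xi,\tau),$$
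where $k_f\in\mathbb Z$ and neither the numerator nor the denominator of $\tilde f$ vanishes identically at $\epsilon=0$. Put $f^\circ=\tilde f(0,\cdot,\cdot)$.

Call $(\xi,\tau)$ *regular* if the following are all nonzero there: these numerators and denominators at $\epsilon=0$, and those derivatives $\partial f^\circ/\partial\tau_i$ that are not identically zero. The nonregular points lie in a proper algebraic set.

Fix a regular point $(\xi^0,\tau^0)$ with $\xi^0$ as in Step 1 and all $\tau_i^0>0$. For all small $\epsilon>0$, the instance $(\xi^0,\epsilon\tau^0)$ follows the same path, determined by the signs of the numbers $f^\circ(\xi^0,\tau^0)$. By (7), this path accepts.

For each $i$, some nonzero function $f$ tested on this path has $\partial f^\circ/\partial\tau_i\not\equiv0$. Suppose not. Replace $\tau_i^0$ by a negative number that keeps the point regular, which excludes only finitely many values. No tested $f^\circ$ changes. For small $\epsilon$, the tree then accepts an instance that violates (7), a contradiction.

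By regularity, a generic real combination $\Phi=\sum_f\alpha_ff^\circ$ over these tested functions satisfies
$$\gamma_i:=\frac{\partial\Phi}{\partial\tau_i}(\xi^0,\tau^0)\ne0\qquad\text{for every } i.\tag{8}$$

**Step 3: extracting a matrix product.** Let $\eta$ and $\xi'=(R_1',R_2',R_3')$ be indeterminates, and let $\chi_i(\xi')=\frac18(R_1'R_2'R_3'J)_{ii}$. Run the operations of the accepting path, over the field $\mathbb R(\eta)$, on the input
$$\xi=\xi^0+\eta\xi',\qquad c=\eta^3\tau^0+\kappa(\xi)-\eta^3\chi(\xi').$$
The terms of $c$ that are cubic in $\xi'$ cancel. Its quadratic terms are scalar multiples of
$$(R_1'[R_2'\mathbf 1])_i,\quad (R_1'[R_2'R_3^0J])_{ii},\quad([R_1'R_2^0][R_3'J])_{ii},\quad([R_1^0R_2'][R_3'J])_{ii}.$$
Every bracket is linear in $\xi'$. The weights of the network are affine in $(\xi,c)$. So the whole input is obtained with $4m^2$ multiplications and affine operations.

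Under this substitution $\tau=\eta^3(\tau^0-\chi(\xi'))$, and each nonzero $f$ becomes
$$\eta^{3k_f}\tilde f\big(\eta^3,\ \xi^0+\eta\xi',\ \tau^0-\chi(\xi')\big).$$
By regularity, this is a power series in $\xi'$ with a nonzero constant term in $\mathbb R(\eta)$. Modulo degree four, a division costs three multiplications, since $(1+z)^{-1}=1-z+z^2-z^3$ when $z$ has no constant term. Therefore
$$\Psi=\sum_f\alpha_f\eta^{-3k_f}f$$
is computed with at most $3\Delta+4m^2$ multiplications. By Lemma 3, its trilinear part has rank at most $18\Delta+24m^2$ over $\mathbb R(\eta)$.

The rational function $\Psi$ is defined at $(\eta,\xi')=(0,0)$. At $\eta=0$ it equals $\Phi(\xi^0,\tau^0-\chi(\xi'))$. Its trilinear part is thus
$$-\tfrac18\operatorname{tr}\big(\operatorname{diag}(\gamma)R_1'R_2'R_3'J\big)+O(\eta).$$
The matrix $J$ is invertible, and so is $\operatorname{diag}(\gamma)$ by (8). Up to invertible changes of variables, the leading term is the $m\times m$ matrix multiplication tensor. This tensor therefore has border rank at most $18\Delta+24m^2$. By Bini's theorem, its border rank is at least $m^\omega$ [11, Ch. 15]. Hence
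$$m^\omega\le18\Delta+24m^2.\tag{9}$$

**Step 4: the quadratic term.** The function $\kappa_i$ is linear in row $i$ of $R_1$. Its $m$ coefficients are distinct for generic $(R_2,R_3)$, and we may choose $\xi^0$ so that this holds for all $i$.

Suppose the accepting path leaves two entries of this row unread. Keeping $c$ fixed, move a small fixed weight from one to the other so that $\kappa_i$ increases. No other input changes, so the tree still accepts. For small $\epsilon$, this contradicts (7).

The path thus reads at least $m(m-1)$ inputs, at most two per node, so $\Delta\ge m^2/4$. With (9), this gives $\Delta\ge m^\omega/114$. ∎

### C. Additive approximations

Exponents of matrix multiplication are invariant under permuting the three dimensions, and are approached by recursive bilinear algorithms with rational constants [11, Ch. 15]. The recursion lengthens numbers by $O(\log N)$ bits. By (5), a product with dimensions $N,N,N/h$, in any order, and with $b$-bit entries therefore costs $\tilde O(N^{1+2\rho}b)$. Splitting into blocks gives two consequences.

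- A square product of order $O(N)$ costs $\tilde O(N^{2+\rho}b)$.
- For $1\le e\le h$, a product with dimensions $N,N,\tilde O(NL/e)$ costs
$$\tilde O(N^{2+\rho}Lb/e).\tag{10}$$

**Lemma 4.** Fix a constant $C$, and let $1\le e\le h$. At cost $\tilde O(\Gamma)$, one can compute

- (a) all entries of $M$ to additive error $2^{-CL}$;
- (b) any $\tilde O(NL/e)$ rows or columns of $M$ to additive error $2^{-C(e+L)}$.

The same holds if some rows of $P$ are replaced by zero.

*Proof.* Zeroing rows preserves (3) and the integrality of $G$.

(a) Since $\|P^2\|\le1-2^{-L}$, the product $\prod_{k<r}(I+P^{2^k})$ is accurate enough for some $r=O(L)$. Evaluate it in fixed-point arithmetic, rounding down. The powers have norm at most one and the partial products have norm at most $2^L$. Each stage at most doubles the error already present in a power or a partial product, and errors in powers enter the products with a factor at most $2^L$. The total amplification is $2^{O(L)}$. So $O(L)$ square products with $O(L)$-bit entries suffice.

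(b) We use refinement with exact residuals, as in [18]. Let $E_0$ consist of the relevant columns of $D$. Using (a), find an integer matrix $C_k$ entrywise within 1 of $2^LG^{-1}E_k$. Set $E_{k+1}=2^LE_k-GC_k$. The entries of $G^{-1}E_{k+1}$ are at most one in absolute value, so all these integer matrices have $O(L)$-bit entries. Moreover,
$$G^{-1}E_0=\sum_{k<r}2^{-(k+1)L}C_k+2^{-rL}G^{-1}E_r .$$
Thus $O(1+e/L)$ steps suffice, and (10) bounds their total cost by $\tilde O(\Gamma)$. For rows, apply the same procedure to $G^\top$ and columns of $I$, then transpose and multiply by $D$. ∎

### D. Proof of Lemma 1

We use three published results. In them, $\mu>2$ is any exponent such that square matrices of order $r$ can be multiplied in $O(r^\mu)$ operations. We take $\mu=2+\rho$.

- Let $G$ be a nonsingular integer matrix of order $N$ with $O(L)$-bit entries. A zero-error algorithm finds its Smith form $\Sigma$, and unimodular $X,U$ with $GX=U\Sigma$, in $\tilde O(N^\mu L)$ expected bit operations [13].
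- Given positive integers of total length $O(B)$, one can find in $O(B^2)$ bit operations pairwise coprime integers greater than one, such that each input is a product of their powers [19].
- An invertible $r\times r$ matrix over $\mathbb Z/\nu\mathbb Z$ can be inverted in $\tilde O(r^\mu\log\nu)$ bit operations [20].

Write $\Sigma=\operatorname{diag}(d_1,\dots,d_N)$. Then $d_1\mid\dots\mid d_N$ and $\sum_k\log d_k\le B$. Applying the first result also to $G^\top$ gives unimodular $Y,U'$ with $YG=\Sigma U'$.

**Step 1: a compact inverse.** Let $\mathbb G=\bigoplus_k\mathbb Z/d_k\mathbb Z$. The maps
$$\mathbb G\xrightarrow{\ X\Sigma^{-1}\ }G^{-1}\mathbb Z^N/\mathbb Z^N\xrightarrow{\ G\ }\mathbb Z^N/G\mathbb Z^N\xrightarrow{\ Y\ }\mathbb G$$
are isomorphisms. They are unchanged if column $k$ of $X$ and row $k$ of $Y$ are reduced modulo $d_k$, which we now do. Their composition $E=YGX\Sigma^{-1}$ is an automorphism of $\mathbb G$. Let $E^{-1}$ denote its inverse on $\mathbb G$, and put $Z=E^{-1}Y$. Then
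$$G^{-1}r\equiv X\Sigma^{-1}Zr\pmod{\mathbb Z^N}\qquad\text{for all }r\in\mathbb Z^N.\tag{11}$$

**Step 2: products.** To *reduce* a matrix means to reduce its $k$th row modulo $d_k$, for every $k$. Let $Z_1$ be reduced, and let row $k$ of $Z_2$ have entries of $O(L+\log d_k)$ bits. We claim that the reduction of $Z_1Z_2$ costs $\tilde O(N^\mu L)$.

Splitting entries into $L$-bit digits writes $Z_2=CZ_2'$. Here $C$ has $O(N)$ columns, each a unit vector times a power of $2^L$, and $Z_2'$ has $L$-bit entries. We include enough columns to expand any reduced matrix as well. Compute the reduction of $Z_1C$ by successive modular multiplications by $2^L$, at total cost $\tilde O(NB)$. Split the result as $CZ_1'$. Then $Z_1Z_2$ has the same reduction as $C(Z_1'Z_2')$. This requires one product of order $O(N)$ with $L$-bit entries, which proves the claim.

The integer matrix $GX\Sigma^{-1}$ has $O(L)$-bit entries, since $X\Sigma^{-1}$ has entries in $[0,1)$. It is obtained by rounding one product computed with $O(L)$ bits. The claim then gives $E$.

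**Step 3: inverting $E$.** Apply the second cited result to $d_1,\dots,d_N$. For each resulting integer $\nu$, let $e_k$ be its exponent in $d_k$, and let $K_\nu=\{k:e_k>0\}$. Then $\sum_\nu|K_\nu|\log\nu\le B$.

The submatrix of $E$ on $K_\nu\times K_\nu$ is invertible modulo $\nu$, because it represents the induced automorphism of $\mathbb G/\nu\mathbb G$. All these inversions together cost $\tilde O(N^{\mu-1}B)$.

Since $E$ is an endomorphism, $\nu\mid E_{jk}$ whenever $e_j>e_k$. The inverse modulo $\nu$ has the same block triangular pattern. Its lift with entries in $[0,\nu)$ is therefore an endomorphism of the component $\bigoplus_k\mathbb Z/\nu^{e_k}\mathbb Z$. Chinese remaindering combines these lifts into an endomorphism $E'$ of $\mathbb G$. Taking remainders and recombining cost $\tilde O(NB)$ in total.

The map $I-E'E$ sends the $\nu$-component into $\nu$ times itself. Its $B$th power thus vanishes, and
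$$E^{-1}=\sum_{k<B}(I-E'E)^kE' .$$
By repeated squaring, $O(\log B)$ products of the kind in Step 2 give $E^{-1}$ and $Z$.

**Step 4: queries.** Maintain the reduced vector $z=ZD\mathbf 1_{\mathcal T(\mathcal S_t)}$. Using Lemma 4(a), also maintain $M\mathbf 1_{\mathcal T(\mathcal S_t)}$ to additive error $1/4$. Both cost $\tilde O(B)$ per inserted node.

By (11), entry $l$ of this vector is congruent to $\sum_kX_{lk}z_k/d_k$ modulo 1. This sum equals $n_N/d_N$, where
$$n_1=X_{l1}z_1,\qquad n_k=n_{k-1}\,d_k/d_{k-1}+X_{lk}z_k .$$
Since $n_k\le kd_k^2$, the recursion costs $\tilde O(B)$. The approximation then determines the integer part. For a single entry $M_{lj}$, use column $j$ of $ZD$ in place of $z$. The proof is identical when rows of $P$ are zeroed. ∎

### E. Proof of Lemma 2

The entry $M_{kl}$ is the total weight of the walks from $k$ to $l$, where the weight of a walk is the product of its entries of $P$. For a set $H$ of nodes, let $M^H_{kl}$ be the weight of those walks that meet $H$. Let $F^H=(I-P_H)^{-1}$, where $P_H$ is $P$ with the rows in $H$ zeroed. Splitting each walk at its first visit to $H$ gives
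$$M^H_{kl}=\sum_{r\in H}F^H_{kr}M_{rl}\le M_{kl}.\tag{12}$$

**Step 1: sampling.** For $e=1,2,4,\dots,h$, form $H_e$ by including each node independently with probability $\pi_e=\min\{1,7L\ln N/e\}$. We claim that, with probability at least $1/2$, for all these $e$ we have $|H_e|\le2N\pi_e$ and
$$M_{kl}-M_{kl}^{H_e}\le M_{kl}^{1+1/e}\qquad\text{whenever }M_{kl}\le2^{-e}.\tag{13}$$

Only the case $\pi_e<1$ and $M_{kl}=2^{-ze}$, with real $z\ge1$, needs proof. Every walk of positive weight from $k$ to $l$ contains a simple path from $k$ to $l$. This path has weight at most $M_{kl}$, and its edges have weight at least $2^{-L}$. So the walk visits at least $ze/L$ distinct nodes, and it avoids $H_e$ with probability at most $N^{-7z}$.

By Markov's inequality, (13) fails for this pair with probability at most $2^zN^{-7z}\le N^{-6}$. By Chernoff's bound, each size bound fails with probability at most $N^{-2}$. A union bound proves the claim. This event does not involve the insertion order. We abort if a size bound fails.

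**Step 2: the table.** For each $e<h$, use Lemma 4(b) to approximate the columns of $F^{H_e}$ and the rows of $M$ indexed by $H_e$, with $O(e+L)$ bits. Multiply them and subtract an error bound. This gives lower estimates of all entries of $M^{H_e}$ with error at most $2^{-2e-3}$. By (10), the cost is $\tilde O(\Gamma)$. If $2^{-2e}\le M_{kl}\le2^{-e}$, then (13) shows that the estimate is at least $3M_{kl}/8$. Lemma 4(a) gives lower estimates of this quality for entries $M_{kl}\ge1/2$.

For $H=H_h$, compute the columns of $F^H$ and the rows of $M$ indexed by $H$ exactly, using Lemma 1. This costs $\tilde O(\Gamma+N|H|B)=\tilde O(\Gamma)$. Evaluate (12) for all pairs in floating point, rounding down to $O(\log N)$-bit mantissas. This costs $\tilde O(N^2|H|)$. All terms are nonnegative, so we can keep the relative error below $1/4$. By (13), the estimate is at least $3M_{kl}/8$ whenever $M_{kl}\le2^{-h}$.

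Every estimate is a lower bound on $M_{kl}$, and the ranges cover all cases. Take the largest estimate and round it down to a constant number of bits. This proves (i). The floating-point exponents have $O(\log B)$ bits.

**Step 3: decrements.** Again let $H=H_h$. Whenever a dyadic interval $I$ of insertion times is completed, compute $\sum_{r\in I}M_{kj_r^u}$ exactly for each $k\in H$, by adding the sums for its two halves. Store these sums, and the entries of $F^H$ computed above, also in floating point with $O(B)$-bit mantissas. There are $O(N)$ intervals, so the total cost is $\tilde O(N|H|B)=\tilde O(\Gamma)$.

To answer a query, evaluate
$$d^H=\sum_{k\in H}F^H_{i^gk}\sum_{t'<r\le t}M_{kj_r^u},$$
splitting $(t',t]$ into $O(\log N)$ dyadic intervals. Read only the leading $b+O(\log N)$ bits of each stored number, and round down throughout. All terms are nonnegative, so this gives $(1-2^{-b-1})d^H\le\tilde d\le d^H$ at cost $\tilde O(bNL/h)$.

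If every summand of $d$ is at most $2^{-h(b+1)}$, then (12) and (13) give $(1-2^{-b-1})d\le d^H\le d$. This proves (ii). ∎

### F. Proof of Theorem 3

First assume that the guarantees of Lemma 2 hold. Fix a monitor and write $s=s_i$.

**Step 1: correctness.** We show by induction that the monitor reports only when $s(t)<0$, and that after every step at which it has not reported,
$$s(t)\ge0.49\,\sigma_0>0,\qquad|\sigma_\ell-s(t_\ell)|\le2^{-b_\ell}s(t_\ell)\quad\text{for all }\ell.\tag{14}$$
We also show that, on entry to any call of Refine$(\ell)$,
$$s(t)\le2^{-b_\ell/100}s(t_\ell).\tag{15}$$
A call of Exact either reports correctly or establishes (14). This covers $t=0$.

At step $t\ge1$, let $d_0=s(t_0)-s(t)$. Lemma 2(i) and the rounding of the accumulator give $d_0/5\le a\le d_0$. There are three cases.

- If $a>2\sigma_0$, then $d_0>s(t_0)$, and the report is correct.
- If $a\le\sigma_0/10$, then $d_0\le\sigma_0/2$, and (14) persists.
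- Otherwise Refine$(0)$ is called. Here $s(t)\le0.91\,s(t_0)$, which implies (15) for $\ell=0$.

In the third case, the latest decrement is at most $d_0\le10\sigma_0\le21s(t-1)$. Also $s(t-1)>0$. So for any $t'<t$, every single decrement in $(t',t]$ is at most $21s(t')$.

Suppose Refine$(\ell)$ reaches line 2. Write $b=b_\ell\ge12$, $\sigma=\sigma_{\ell+1}$, and $s'=s(t_{\ell+1})$. Every summand in its query is at most
$$21s'\le32\sigma\le2^{5-3hb}\le2^{-h(2b+1)} .$$
Hence Lemma 2(ii) applies. With $d=s'-s(t)$, we have
$$(1-2^{-2b})d\le\tilde d\le d,\qquad|\sigma-s'|\le2^{-2b}s'.$$

If $s(t)<0$, then $d>s'$ and $\sigma-\tilde d\le2^{1-2b}s'$, so the test in line 3 fails. If $s(t)>0$, then $d<s'$ and
$$|\sigma-\tilde d-s(t)|\le2^{1-2b}s'.\tag{16}$$

When the test succeeds, (16) gives $s(t)\ge2^{2-b}s'$. The relative error in (16) is then at most $2^{-b-1}$, and at most $2^{-b}$ after rounding.

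When the test fails, $s(t)\le2^{6-b}s'\le2^{-b/2}s'$, whatever the sign of $s(t)$. This proves (15) for the call at level $\ell+1$. By downward induction on $\ell$, that call either reports correctly or returns a valid estimate of a positive $s(t)$. Rounding this estimate gives the accuracy required at level $\ell$.

If Refine$(0)$ returns, then $t_0=t$ and (14) holds. This completes the induction. Each monitor thus reports at exactly the first time its slack is negative. By (6) and Proposition 1, the process ends at $\mathcal S^*$.

**Step 2: cost of the estimates.** Each completed call of Refine$(\ell)$ sets $t_\ell=t$, and $t_\ell$ never decreases. By (6) and (15), there are at most $1+100B/b_\ell$ such calls. Each costs $\tilde O(b_\ell NL/h)$, apart from nested calls. Summing over the $O(\log B)$ levels gives $\tilde O(BNL/h)$ per monitor.

**Step 3: cost of the exact values.** Let $t_*$ be the time of the latest call of Exact, and put $e_*=-\log s(t_*)\in[0,B]$. All stored times $t_\ell$ are at least $t_*$.

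Suppose the next call of Exact comes from level $\ell$. Then either $b_\ell\ge B$, or
$$s(t_*)\ge s(t_{\ell+1})\ge\sigma_{\ell+1}/2>2^{-3hb_\ell-1}.$$
In both cases $e_*\le4hb_\ell$. Unless this call stops the monitor, (15) gives
$$-\log s(t)\ge e_*+\frac{b_\ell}{100}\ge e_*+\max\Big\{0.12,\ \frac{e_*}{400h}\Big\}.$$
The left side is at most $B$. There are therefore $O(h\log B)$ calls of Exact, each of cost $\tilde O(B)$.

The total cost of preprocessing and of all monitors is
$$\tilde O\big(\Gamma+N^2+N^3L^2/h+N^2Lh\big)=\tilde O(\Gamma),$$
because $h=\Theta(N^{1-\rho})$ and $\rho>1/2$.

**Step 4: removing the error probability.** Confirm each report with one exact query. At termination, confirm in the same way that every remaining slack is positive. If all checks pass, Proposition 1 shows that the output is $\mathcal S^*$, whatever nodes were sampled.

Restart if a check fails, if the sampling aborts, or if the monitors exceed the budget above. Each trial has expected cost $\tilde O(\Gamma)$ and succeeds with probability at least $1/2$. Finally, $n$ exact queries give $v(\mathcal S^*)$, and hence the limiting opinions. ∎
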